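# Asynchronous iterations with flexible communication: a short convergence proof for contracting operators

Claude

*Autonomous unpublished manuscript*

## Abstract

El Baz, Frommer and Spiteri proved that asynchronous iterations with flexible communication converge if the operators contract uniformly towards a common fixed point in a weighted maximum norm. Their theorem assumes the usual conditions on delays and updates, and a norm constraint on the communicated data.

We give a short proof under the same hypotheses. Each computed value is assigned a single parent, and its error is at most the contraction constant times the error of that parent. Since every generation is finite, convergence follows. No preliminary bound on the iterates, macro-iteration or auxiliary convergence lemma is needed. The argument also gives the worst-case error over this class of iterations for any admissible choice of delays and updates.

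*MSC:* 65Y05; 68Q10

*Keywords:* Asynchronous iterations; Flexible communication; Weighted maximum norms; Fixed point methods

## 1. Introduction

When a fixed point iteration is distributed over several processors, much time can be lost in waiting for the slowest one. Asynchronous methods let every processor continue with whatever data it has. Flexible communication goes further and also admits data from updates which are still in progress. The price is an iteration in which one step mixes information of very different ages, so that the error need not decrease from one iterate to the next.

The convergence theory for contracting operators goes back to Chazan and Miranker [4], Miellou [11], Baudet [1] and El Tarazi [7]; see also [3,9]. Flexible communication was analyzed under monotonicity assumptions in [12]. El Baz, Frommer and Spiteri [6, Theorem 2] treated uniform contractions in a weighted maximum norm, with a norm constraint on the communicated data. This is the theorem considered here.

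The standard proof, which is the one used in [6], first bounds the iterates. It then cuts time into macro-iterations and shows that each of them gains one contraction factor; see [5] for the history of this technique. The same construction underlies the theorem on nested boxes of Bertsekas [2,3]. Feyzmahdavian and Johansson [8] work instead with scalar delay inequalities, for which they prove separate convergence lemmas. One may also adapt a folklore argument for delay equations: prove boundedness, and then show that the upper limit $L$ of the errors satisfies $L\leqslant\alpha L$, where $\alpha$ is the contraction constant.

Our purpose is to replace these stages by one estimate and one counting argument. The idea of tracing the dependencies of an asynchronous computation is not new. Hook and Dingle [10] derive error bounds for asynchronous Jacobi from its dependency graph. Moallemi and Van Roy [13, Section 4] use, for the min-sum algorithm, the fact that the leaves of a computation tree recede from its root. What we contribute is to keep only *one* dependency of each value, one with largest error, and to count descendants. The counting is the elementary fact, familiar from König's lemma, that a finitely branching tree has finite levels.

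Section 2 recalls the model. Section 3 contains the proof, which uses no result from the literature. Section 4 derives error bounds from it.

## 2. The computational and the mathematical model

Let $\mathbb{R}^n=\mathbb{R}^{n_1}\times\cdots\times\mathbb{R}^{n_b}$. The blocks $x_i\in\mathbb{R}^{n_i}$ of a vector $x$ are called its *components*.

**Definition 1.** Given norms $\|\cdot\|_i$ on $\mathbb{R}^{n_i}$ and weights $u_i>0$, the associated *weighted maximum norm* is

$$\|x\|_u=\max_{1\leqslant i\leqslant b}\|x_i\|_i/u_i .$$

In the computational model, each processor repeatedly reads the available data, which may include partial updates or inner iterates, and recomputes its own components. It never waits for the others.

The mathematical model of [6] numbers these steps $k=0,1,\ldots$. Step $k$ applies an operator $G^k:\mathbb{R}^n\to\mathbb{R}^n$ to the data $\tilde x^k\in\mathbb{R}^n$ and updates the components in a set $J_k\subseteq\{1,\ldots,b\}$. Starting from any $x^0\in\mathbb{R}^n$,

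$$x_i^{k+1}=\begin{cases}G_i^k(\tilde x^k)&\text{if } i\in J_k,\\ x_i^k&\text{otherwise.}\end{cases}\tag{1}$$

Delays are described by integers $s_i(k)$, and we write $x^{s(k)}=(x_1^{s_1(k)},\ldots,x_b^{s_b(k)})$. The usual conditions on the *schedule* $\{J_k,s_i(k)\}$ are that, for every $i$,

$$0\leqslant s_i(k)\leqslant k\quad\text{for all }k,\tag{2}$$

$$s_i(k)\to\infty\quad\text{as }k\to\infty,\tag{3}$$

$$i\in J_k\quad\text{for infinitely many }k.\tag{4}$$

With $x^*$ denoting the point to be computed, the data $\tilde x^k$ are subject only to the norm constraint

$$\|\tilde x^k-x^*\|_u\leqslant\|x^{s(k)}-x^*\|_u\quad\text{for all }k.\tag{5}$$

**Remark 1.** Condition (5) is condition (10) of [6], with the maximum taken over the components. The choice $\tilde x^k=x^{s(k)}$ gives the classical asynchronous iteration.

## 3. Convergence result

We first name the quantities which the iteration produces.

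**Definition 2.** A *value* is an initial component $x_i^0$ or the result $x_i^{k+1}$, $i\in J_k$, of an update. Values are distinguished by their indices, even if they agree numerically. The *error* of the value $x_i^m$ is $\|x_i^m-x_i^*\|_i/u_i$.

By (1), the $i$th component of $x^k$ holds the latest value $x_i^m$ with $m\leqslant k$. We say that this value *occurs* in $x^k$. A value of component $i$ occurs in $x^{s(k)}$ if it occurs in $x^{s_i(k)}$. Thus the distance of $x^k$ or $x^{s(k)}$ from $x^*$ is the largest error of the $b$ values occurring in it.

We can now prove [6, Theorem 2], together with the estimate obtained in its original proof. Note that (6) below makes $x^*$ a common fixed point of the $G^k$. Throughout, $\alpha^0=1$.

**Theorem 1.** *Let $x^*\in\mathbb{R}^n$, $\alpha\in[0,1)$ and a weighted maximum norm be such that*

$$\|G^k(x)-x^*\|_u\leqslant\alpha\,\|x-x^*\|_u\quad\text{for all }x\in\mathbb{R}^n\text{ and all }k.\tag{6}$$

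*If the iteration* (1) *satisfies* (2)–(5), *then for each integer $p\geqslant0$*

$$\|x^k-x^*\|_u\leqslant\alpha^p\,\|x^0-x^*\|_u\quad\text{for all but finitely many }k.\tag{7}$$

*In particular, $\lim_{k\to\infty}x^k=x^*$.*

**Proof.** Give each value computed in step $k$ one *parent*: a value of largest error among those occurring in $x^{s(k)}$. By (6) and (5), for $i\in J_k$,

$$\|x_i^{k+1}-x_i^*\|_i/u_i\leqslant\alpha\,\|\tilde x^k-x^*\|_u\leqslant\alpha\,\|x^{s(k)}-x^*\|_u ,$$

so the error of a child is at most $\alpha$ times that of its parent. By (2), parents are older than their children. Hence every value descends from one of the $b$ initial values, which form generation $0$, and the errors in generation $p$ are at most $\alpha^p\|x^0-x^*\|_u$.

A value occurs in only finitely many $x^k$ by (4), and hence in only finitely many $x^{s(k)}$ by (3). As a step produces at most $b$ values, each value has finitely many children, so every generation is finite. Therefore only finitely many $x^k$ contain a value of generation less than $p$, and all the others satisfy the inequality in (7). □

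**Remark 2.** The proof in [6] consists of an induction on $k$ for boundedness, the construction of two interlaced sequences of time thresholds, and an induction on $p$ which repeats the contraction estimate. The upper limit argument avoids the thresholds. However, it still needs the contraction estimate twice, first for $L<\infty$ and then for $L\leqslant\alpha L$, and it gives no rate.

Above, the estimate is made once, and boundedness is not a separate step. The only recursions left are the evident ones along a line of descent and from one generation to the next. The asymptotic conditions (3) and (4) enter only in the count of the second paragraph.

## 4. Application to error bounds

We now show that no quantitative information is lost by dropping the macro-iterations. Generations depend on the errors, but they have a lower bound which depends on the schedule alone. It is a shortest path length in the dependency graph; compare [10] for the Jacobi method.

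**Definition 3.** Initial values have *depth* $0$. The depth of a value computed in step $k$ is one plus the least depth of the values occurring in $x^{s(k)}$. We write $d_k$ for the least depth of the values occurring in $x^k$.

**Theorem 2.** *Under the hypotheses of Theorem* 1,

$$\|x^k-x^*\|_u\leqslant\alpha^{d_k}\,\|x^0-x^*\|_u\quad\text{for all }k.\tag{8}$$

*Moreover, let $x^*$, $\alpha\in[0,1)$, a weighted maximum norm and a schedule satisfying* (2)–(4) *be given. Then there is an iteration* (1) *with $x^0\neq x^*$ which satisfies* (5) *and* (6) *and gives equality in* (8) *for every $k$.*

**Proof.** The parent of a value computed in step $k$ occurs in $x^{s(k)}$, so depth increases by at most one from parent to child. The generation of a value is therefore at least its depth, and (8) follows from the first paragraph of the proof of Theorem 1.

For equality, choose $w\in\mathbb{R}^n$ with $\|w_i\|_i=u_i$ for all $i$, and put

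$$G^k(x)=x^*+\alpha\,\|x-x^*\|_u\,w,\qquad x^0=x^*+w,\qquad \tilde x^k=x^{s(k)}.$$

Then (5) and (6) hold. The initial values have error $1$, and the error of a value computed in step $k$ is exactly $\alpha$ times the largest error in $x^{s(k)}$. By induction on $k$, every value of depth $d$ has error $\alpha^d$. Thus $\|x^k-x^*\|_u=\alpha^{d_k}$. □

Consequently, (8) is at least as sharp as any bound on the relative error which depends only on $\alpha$ and the schedule and holds under the hypotheses of Theorem 1. This includes the bounds obtained from macro-iterations.

**Remark 3.** Assume in addition that $k-s_i(k)\leqslant D$ for all $i$ and $k$, and that every component is updated at least once in any $B$ consecutive steps. Then a value $x_i^m$ occurring in $x^k$ has $m\geqslant k-B+1$. Hence one occurring in $x^{s(k)}$ has $m\geqslant k+1-(B+D)$. It follows that a value $x_i^m$ of depth $d$ has $m\leqslant d(B+D)$. So $d_k(B+D)\geqslant k-B+1$, and since $d_k$ is an integer, (8) gives

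$$\|x^k-x^*\|_u\leqslant\alpha^{\lfloor k/(B+D)\rfloor}\,\|x^0-x^*\|_u .$$

This is a geometric rate of the kind known for classical asynchronous iterations [3,8].
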